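# A Square Law for Posted Pricing of Cherry-Picked Wireless Fingerprints

Claude

*Autonomous unpublished manuscript*

***Abstract*—Quality-aware mechanisms pay a crowdsensing worker according to the fingerprints she submits. A worker who takes $k$ independent readings and may upload $m$ of them will therefore upload those that pay best. We determine how much a posted price can learn from such a worker when $k$ is known. Under Gaussian noise, ranking readings by their distance from the true mean, farthest first, is exactly optimal among prices that pay for each reading separately. Prices on whole bundles do better. In every regular one-parameter model, the best bundle price on $m$ readings obtains, up to universal constants, the same Fisher information as the best separate prices on $\min\{m^2,k\}$ readings. For standard Gaussian noise in fixed dimension, the two optima are asymptotic to $2m^2\ln(k/m^2)$ and $2m\ln(k/m)$ for $m$ uploads as $k/m^2\to\infty$. In that model we obtain the corresponding minimax risks of online pricing for many workers and a proportional budget. For fixed $m$ and growing $k$, bundle pricing divides the required budget by a factor tending to $m$, and no posted price does better.**

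***Index Terms*—Data acquisition, Fisher information, posted prices, sample selection.**

## I. Introduction

Fingerprinting localization needs the mean received signal strength (RSS) at many reference points, and mobile crowdsensing (MCS) lets a buyer obtain the readings from passing workers. Tian *et al.* [1], building on Abernethy *et al.* [2], proposed an online mechanism that buys such readings under a budget.

Three features of [1] motivate this paper. A fingerprint is regarded as better when it is closer to the true mean. Its price grows with the gradient of the loss at the current hypothesis. Finally, a worker may measure several times but uploads only one value [1, Sec. IV-A]. It follows that the price decides *which* genuine reading is offered, an effect that neither [1] nor [2] analyzes. We add this choice to their Gaussian fingerprint model and ask how far gradient-based pricing can be improved. Our contributions are the following.

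First, we solve the Gaussian problem exactly for *itemized* prices, which pay for each reading separately. For all $k$ and $m$ and any number of access points (APs), the most informative rule ranks readings by the gradient norm of the squared loss at the true mean. The ordering behind the prices of [1] thus cannot be improved in this class. Paying for closeness to the mean is the *least* informative itemized rule that buys $m$ readings.

Second, we prove a square law for prices on bundles. For every scalar square-integrable score, the best bundle of $m$ readings is worth $\min\{m^2,k\}$ optimally itemized readings, up to universal constants. In particular, about $\sqrt k$ uploads can carry a constant fraction of all the worker's information. The main step is an upper bound that holds for every price function. For Gaussian noise we also find the sharp constant as $k/m^2\to\infty$.

Third, for Gaussian noise of known variance, we convert these results into lower bounds for all adaptive mechanisms. We give mechanisms that match them asymptotically without knowing the mean or the workers' costs.

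Section II reviews related work and Section III gives the model. Sections IV and V treat itemized and bundle prices. Section VI adds the budget, and Section VII concludes.

## II. Related Work

**Data Procurement With Budgets:** The mechanisms in [1]–[5] decide whether to buy a given data point from an agent with a private cost. Hu *et al.* [6] rank sellers by price per unit of Fisher information. These works do not study a seller who chooses among realized observations.

**Strategic Sample Selection:** The closest work is that of Di Tillio *et al.* [7]. They compare the highest observations of a presample with random data, and show that selection helps under normal noise. Zhang *et al.* [8] design acceptance policies for strategically reported samples. Haghtalab *et al.* [9] study a sender who selects one signal and cares about the receiver's action. We optimize Fisher information over every selection rule that a posted price can induce. Selecting the highest observations is one itemized rule. Theorem 1 finds the best such rule, and Theorems 3 and 4 show how far all of them can be beaten.

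**Techniques:** The idea behind our bundle construction comes from approximate lower bound arguments [10], in which $O(1/\epsilon)$ elements with a rare joint hash value certify the size of a set to relative accuracy $\epsilon$. Random DNF approximations of majority [11] use a similar effect. Our contribution on this side is a weighted version that is optimal for every score. Identity (3) below is a relative of the hazard formula of Efron and Johnstone [12]. Our upper bound parallels the variance calculation for Poisson hulls [13]. The axioms of [13] make a certain cross term vanish. Bundle prices need not satisfy those axioms, and that cross term is the source of the $m^2$. Lemma 2 is a counting argument in the style of [14], and Section VI uses the van Trees method [15].

## III. System Model

Table I lists the main notation.

TABLE I. NOTATION

| Symbol | Definition |
|---|---|
| $d$ | Number of APs |
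| $k,\ m$ | Readings taken and upload limit, $1\le m\le k$ |
| $S,\ C(S)$ | A worker's readings and the bundle she sells |
| $g,\ G$ | Score of one reading and its sum over $S$ |
| $I$ | Information in the sold bundle |
| $T,\ B,\ M$ | Number of workers, budget, and cost bound |

**Fingerprint Model:** A worker holds a set $S$ of $k$ independent, identically distributed readings $X_i=(P_i,\xi_i)$. Here $P_i$ is the fingerprint and $\xi_i$ is an independent tag, uniform on $[0,1]$, such as a random serial number. She can withhold readings but cannot alter them. In the *Gaussian model*,

$$P_i=\mu+Z_i,\qquad Z_i\sim\mathcal N(0,\mathrm{Id}_d).$$

This is the propagation model of [1] at one reference point, with independent APs and the known noise amplitude as the unit. We do not model location errors.

**Pricing Model:** The platform posts a measurable price $\pi(A)\ge0$ for every unordered bundle $A$ of at most $m$ readings, with $\pi(\emptyset)=0$. The price is *itemized* if $\pi(A)=\sum_{x\in A}\pi(x)$. The worker has a private cost $c\in[0,M]$ per reading sold. She sells the bundle $C=C(S)\subseteq S$ that maximizes $\pi(A)-c|A|$, with ties going to the largest sum of tags. The platform observes only $C$.

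We call the map $C(\cdot)$ a *rule*. It is almost surely well defined on samples of any size, and it satisfies

$$C(S)\subseteq S'\subseteq S\quad\Longrightarrow\quad C(S')=C(S).\tag{1}$$

Prices may depend on a public random seed drawn before the worker chooses. For example, once its quantile is fixed, the price lottery of [1, eq. (17)] is an itemized price that is nondecreasing in the gradient norm.

**Information Model:** Let $g$ be a square-integrable, possibly vector-valued function of a reading with $\mathbb Eg=0$. Put $g_i=g(X_i)$, $G=\sum_ig_i$, and

$$I=\mathbb E\,\big\|\mathbb E[G\mid C,\text{seed}]\big\|^2 .$$

If $g$ is the score of a regular model, then $I$ is the trace of the Fisher information in the sold bundle. In the Gaussian model $g_i=Z_i$. Sections IV and V work at a fixed parameter value, on which the price may depend. Section VI removes this dependence for the Gaussian model. Our upper bounds on $I$ are preserved by averaging over the seed, so we prove them for deterministic prices.

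## IV. Quality Evaluation of Selected Fingerprints

### A. Score of the Sold Bundle

Let $H_i=\mathbf 1\{X_i\in C(S)\}$, and let $\mathbb E_i$ integrate over $X_i$ alone. Define

$$D_i=\mathbb E_iH_i,\qquad b_i=\mathbb E_i[H_ig_i],\qquad Y_i=H_ig_i-\frac{(1-H_i)\,b_i}{1-D_i}.$$

If $D_i=1$, then $b_i=0$, and fractions with denominator $1-D_i$ are read as zero. Direct calculation gives

$$\mathbb E_i\|Y_i\|^2=\mathbb E_i[H_i\|g_i\|^2]+\frac{\|b_i\|^2}{1-D_i}
=\mathbb E\|g\|^2-\min_a\mathbb E_i[(1-H_i)\|g_i-a\|^2].\tag{2}$$

***Lemma 1:*** Every rule satisfies $I\le\mathbb E\|\sum_iY_i\|^2$. Every itemized rule satisfies

$$I=\sum_i\mathbb E\|Y_i\|^2.\tag{3}$$

*Proof:* Let $\mathcal G$ record the sold readings together with their indices. By exchangeability, $\mathbb E[G\mid\mathcal G]=\mathbb E[G\mid C]$.

Condition on the readings $X_{-i}$ other than $X_i$. If $H_i=1$, then $\mathcal G$ reveals $X_i$. If $H_i=0$, then (1) shows that the bundle is a function of $X_{-i}$, so only the event $H_i=0$ is revealed. Hence $Y_i=\mathbb E[g_i\mid\mathcal G,X_{-i}]$. Consequently $\mathbb E[G\mid\mathcal G]=\mathbb E[\sum_iY_i\mid\mathcal G]$, and Jensen's inequality gives the first claim.

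Under an itemized price, the worker orders readings by price and then by tag, and sells the best ones priced at least $c$, up to $m$ of them. Given $\mathcal G$, each unsold reading is constrained separately. It ranks below all sold readings if $|C|=m$, and it is priced below $c$ otherwise. The unsold readings are thus conditionally independent. Therefore $Y_i=\mathbb E[g_i\mid\mathcal G]$ and

$$\mathbb E\|G\|^2-I=\sum_i\big(\mathbb E\|g_i\|^2-\mathbb E\|Y_i\|^2\big).$$

Since $\mathbb E\|G\|^2=\sum_i\mathbb E\|g_i\|^2$, this proves (3). ■

### B. Best and Worst Itemized Prices

In the Gaussian model, write $R=\|Z\|$, and let $R_{(1)}\ge\dots\ge R_{(k)}$ be the ordered norms $\|Z_i\|$. For $\rho\in(0,1]$, let $r_\rho\ge0$ solve $\sum_{j\le m}\Pr(R_{(j)}>r_\rho)=\rho m$, and set

$$J(\rho)=\sum_{j\le m}\mathbb E\big[R_{(j)}^2;\,R_{(j)}>r_\rho\big].$$

We use two standard chi-square estimates. For fixed $d$ and $\tau\to\infty$,

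$$-\ln\Pr(R>\tau)\sim\tau^2/2,\qquad \mathbb E[R^2-\tau^2\mid R>\tau]=O(1).\tag{4}$$

***Theorem 1:*** In the Gaussian model, the following hold.

(a) Every itemized rule satisfies $I\le J(\rho)+r_\rho^2(\mathbb E|C|-\rho m)$. The maximum of $I$ subject to $\mathbb E|C|\le\rho m$ is $J(\rho)$. It is attained by buying those of the $m$ readings farthest from $\mu$ whose distance exceeds $r_\rho$.

(b) Among itemized rules that always buy $m$ readings, the minimum of $I$ is $\sum_{j>k-m}\mathbb ER_{(j)}^2$. It is attained by buying the $m$ readings closest to $\mu$.

(c) For fixed $d$ and $\rho$, we have $J(\rho)\sim2\rho m\ln(k/m)$ as $k/m\to\infty$.

*Proof:* (a) Define $q$ by $\Pr(R^2>q(u))=u$. For every $a$, the noncentral chi-square variable $\|Z-a\|^2$ stochastically dominates $R^2$. Hence

$$\mathbb E_i[(1-H_i)\|Z_i-a\|^2]\ge\int_0^\infty\big(\Pr(R^2>s)-D_i\big)_+\,ds=\int_{D_i}^1q(u)\,du .$$

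By (2), $\mathbb E_i\|Y_i\|^2\le\int_0^{D_i}q$.

Let $U_i$ be the probability that a fresh reading outranks $X_i$ in the worker's order. The tags exclude ties, so the $U_i$ are independent and uniform. Given $X_{-i}$, the values of $X_i$ that are sold form an upper set of this order with probability $D_i$. Thus $H_i=\mathbf 1\{U_i\le D_i\}$ almost surely, and (3) gives $I\le\mathbb E\sum_iH_iq(U_i)$. The $q(U_i)$ are independent copies of $R^2$, and at most $m$ of the $H_i$ equal one. Therefore

$$I\le r_\rho^2\,\mathbb E|C|+\sum_{j\le m}\mathbb E(R_{(j)}^2-r_\rho^2)_+ ,$$

which is the stated bound. For a rule that selects by $\|Z_i\|$ alone, symmetry gives $b_i=0$. Then $I=\mathbb E\sum_iH_i\|Z_i\|^2$, which proves attainment.

(b) By (2) and (3), $I\ge\mathbb E\sum_iH_i\|Z_i\|^2\ge\sum_{j>k-m}\mathbb ER_{(j)}^2$. Both inequalities are equalities for the closest readings.

(c) Choose $\tau$ with $k\Pr(R>\tau)=m$. Then $J(\rho)\le\rho m\tau^2+k\mathbb E(R^2-\tau^2)_+=\rho m\tau^2+O(m)$. Next choose $\tau'$ with $k\Pr(R>\tau')=m\ln(k/m)$. Chebyshev's inequality gives $\Pr(R_{(m)}\le\tau')\to0$, so $J(\rho)\ge\tau'^2(\rho m-o(m))$. By (4), both $\tau^2$ and $\tau'^2$ are asymptotic to $2\ln(k/m)$. ■

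For $d=m=1$, a flat price yields $I=1$. Paying for closeness yields $\mathbb E\min_iZ_i^2=\Theta(k^{-2})$, and paying for a large gradient yields $\mathbb E\max_iZ_i^2\sim2\ln k$. A worker who volunteered her median would supply information of order $k$. The logarithmic ceiling therefore comes from her maximizing a posted price, and not from the upload limit alone.

## V. Bundle Pricing Mechanism Design

Under a bundle price, deleting one sold reading may change the whole sale, and (3) no longer applies. We first limit the possible gain and then attain it.

### A. A Limit on Every Posted Price

Call $F\subseteq S$ *active in $S$* if every $x\in F$ belongs to $C(S\setminus F')$ for some $F'\subseteq F$.

***Lemma 2:*** In an i.i.d. sample of $n\ge3$ readings, the readings at three given indices form an active set with probability at most $8m^3/\binom n3$.

*Proof:* Let $F$ be active and $O\subsetneq F$. We claim that $C(S\setminus O')$ meets $F\setminus O$ for some $O'\subseteq O$. Pick $x\in F\setminus O$ and $F'\subseteq F$ with $x\in C(S\setminus F')$, and put $O'=F'\cap O$. If $C(S\setminus O')$ missed $F\setminus O$, it would miss $F'$. By (1) it would then equal $C(S\setminus F')$, which contains $x$. This contradiction proves the claim.

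The elements of an active triple can therefore be listed one at a time, with at most $m$, $2m$ and $4m$ possibilities at the three steps. So every sample has at most $8m^3$ active triples, and exchangeability completes the proof. ■

***Theorem 2:*** If $\mathbb Eg=0$ and $\|g\|\le\tau$, then every rule satisfies

$$\sqrt I\le\tau\Big(\sqrt{\mathbb E|C|^2}+20\sqrt{m^3/k}\Big).$$

*Proof:* The case $k=1$ is trivial, so let $k\ge2$. In this proof $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ are the $L^2$ norm and inner product. The operators $\mathbb E_i$ and $Q_i=1-\mathbb E_i$ are commuting orthogonal projections. Write

$$Y_i=Q_i(H_ig_i)+e_i,\qquad e_i=\frac{b_i(H_i-D_i)}{1-D_i}.$$

*Remainder.* Since $\mathbb Eg=0$, we have $\|b_i\|\le\tau\min\{D_i,1-D_i\}$. Considering $D_i\le1/2$ and $D_i>1/2$ separately gives

$$\mathbb E_i\|e_i\|^2=\frac{\|b_i\|^2D_i}{1-D_i}\le2\tau^2D_i^3 .$$

Now $\mathbb ED_i^3$ is the probability that each of three independent copies of $X_i$ is sold when added alone to $X_{-i}$. On this event the copies form an active triple among $k+2$ readings. Lemma 2 gives $\mathbb ED_i^3\le48m^3/k^3$, so

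$$\Big\|\sum_ie_i\Big\|_2\le\tau\sqrt{96m^3/k}.\tag{5}$$

*Main term.* The diagonal terms satisfy $\|Q_i(H_ig_i)\|_2^2\le\tau^2\mathbb EH_i$. For $i\ne j$, put

$$\Delta_{ij}=H_i-\mathbf 1\{X_i\in C(S\setminus\{X_j\})\},\qquad V_{ij}=\Delta_{ij}g_i .$$

The subtracted indicator does not depend on $X_j$, so $Q_j(H_ig_i)=Q_jV_{ij}$. With $\Pi=1-Q_iQ_j$, it follows that

$$\langle Q_i(H_ig_i),Q_j(H_jg_j)\rangle=\langle Q_iQ_jV_{ij},Q_iQ_jV_{ji}\rangle=\langle V_{ij},V_{ji}\rangle-\langle\Pi V_{ij},\Pi V_{ji}\rangle.\tag{6}$$

By (1) and the definition of $\Delta_{ij}$,

$$\Delta_{ij}\ne0\ \Longrightarrow\ X_j\in C(S)\ \text{ and }\ X_i\in C(S)\cup C(S\setminus\{X_j\}).\tag{7}$$

Thus $\Delta_{ij}\Delta_{ji}\neq0$ forces $H_i=H_j=1$, and $\langle V_{ij},V_{ji}\rangle\le\tau^2\mathbb E[H_iH_j]$.

Since $\Pi=\mathbb E_i+Q_i\mathbb E_j$ is an orthogonal sum,

$$\|\Pi V_{ij}\|_2^2\le\|\mathbb E_iV_{ij}\|_2^2+\|\mathbb E_jV_{ij}\|_2^2 .$$

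The first term is at most $\tau^2$ times the probability that $\Delta_{ij}\ne0$ both before and after $X_i$ is replaced by an independent copy $X_i'$. By (7), this makes $\{X_i,X_i',X_j\}$ active in $S\cup\{X_i'\}$. The second term is bounded in the same way using $\{X_i,X_j,X_j'\}$. Lemma 2 gives

$$\|\Pi V_{ij}\|_2^2\le\frac{96\,\tau^2m^3}{(k+1)k(k-1)} .$$

Apply Cauchy–Schwarz to the last term of (6), sum over ordered pairs, and add the diagonal. The result is

$$\Big\|\sum_iQ_i(H_ig_i)\Big\|_2^2\le\tau^2\big(\mathbb E|C|^2+96m^3/k\big).$$

Together with (5), Lemma 1 and $2\sqrt{96}<20$, this proves the theorem. ■

For unbounded $g$, split $g$ into its parts on $\{\|g\|\le\tau\}$ and $\{\|g\|>\tau\}$, and center each. Since $\sqrt I$ is a seminorm in $g$ and $I\le k\mathbb E\|g\|^2$,

$$\sqrt I\le\kappa\tau\Big(\sqrt{\mathbb E|C|^2}+20\sqrt{m^3/k}\Big)+\sqrt{k\,\mathbb E[\|g\|^2;\|g\|>\tau]}.\tag{8}$$

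Here $\kappa=2$ in general. If $g$ is symmetrically distributed, no centering is needed and $\kappa=1$.

### B. The Race Price

Fix a weight function $w\ge0$ on readings, an integer $L$, and $\varepsilon>0$. Give each reading the label $l(x)=\lceil L\xi\rceil$. The platform publishes independent unit exponential variables $\eta_{l_1,\dots,l_m}$, one for each $m$-tuple of labels. For a set $A$ of readings, define

$$W(A)=\min_{(x_1,\dots,x_m)\in A^m}\frac{\eta_{l(x_1),\dots,l(x_m)}}{w(x_1)\cdots w(x_m)}\in(0,\infty],$$

where repetitions are allowed. The *race price* is

$$\pi(A)=mM\Big(1+\varepsilon\,\frac{1+e^{-W(A)}}2\Big)\mathbf 1\{|A|=m\}.\tag{9}$$

Put $\Sigma=\sum_iw(X_i)$, and let $\mathcal E$ be a unit exponential variable independent of $S$.

***Lemma 3:*** Under (9), a worker with any cost in $[0,M]$ sells $m$ readings, and $W(C)=W(S)$. Let $f\ge0$ be nonincreasing, with $f(\mathcal E/\Sigma^m)$ square integrable. As $L\to\infty$, the variance of $f(W(C))$ and its covariance with $G$ converge to those of $f(\mathcal E/\Sigma^m)$.

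*Proof:* Exactly the bundles of size $m$ give positive surplus, and the worker minimizes $W$ among them. Every $m$-tuple from $S$ lies in such a bundle, so $W(C)=W(S)$.

Let $\Sigma_L$ be the sum, over the labels present in $S$, of the largest weight carrying that label. Given $S$, the variable $W(S)$ is a minimum of independent exponentials whose rates sum to $\Sigma_L^m$. Hence $(S,W(S))$ has the law of $(S,\mathcal E/\Sigma_L^m)$. We have $\Sigma_L\le\Sigma$, with equality for all large $L$ almost surely. Dominated convergence finishes the proof. ■

The sold bundle thus reveals the sum $\Sigma$ over *all* $k$ readings with relative error of order $1/m$. We turn this into information through the Cauchy–Schwarz inequality. For scalar $G$ and any statistic $\psi$ of the bundle and the seed,

$$I\ge\operatorname{Cov}(\psi,G)^2/\operatorname{Var}\psi.\tag{10}$$

### C. The Square Law

Let $g$ be scalar, and now let $q$ be the decreasing rearrangement of $g^2$ on $(0,1)$. Define the concave function

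$$\Phi(s)=k\int_0^{\min\{1,s/k\}}q(u)\,du .$$

Let $I_{\rm item}(m)$ and $I_{\rm bun}(m)$ be the suprema of $I$ over itemized rules and over all rules, respectively.

***Theorem 3:*** For every scalar $g$ with $\mathbb Eg=0$ and $0<\mathbb Eg^2<\infty$, and all $1\le m\le k$,

$$I_{\rm item}(m)\asymp\Phi(m),\qquad I_{\rm bun}(m)\asymp\Phi(m^2)\asymp I_{\rm item}(\min\{m^2,k\}).$$

The implied constants are universal.

*Proof:* *Itemized upper bound.* If $D_i\le1/2$, Cauchy–Schwarz gives $b_i^2/(1-D_i)\le\mathbb E_i[H_ig_i^2]\le\int_0^{D_i}q$. If $D_i>1/2$, then $\mathbb Eg^2\le2\int_0^{D_i}q$. In both cases (2) yields $\mathbb E_iY_i^2\le2\int_0^{D_i}q$. Since $\mathbb ED_i\le m/k$, Jensen's inequality and (3) give $I\le2\Phi(m)$.

*Itemized lower bound.* Buy the top $m$ readings by $g^2$. Let $\Omega$ be the upper set of this order with probability $m/(2k)$, using tags to split atoms. A reading in $\Omega$ is sold if fewer than $m$ others lie in $\Omega$. By Markov's inequality, this has probability at least $1/2$. So (2) and (3) give $I\ge\Phi(m/2)/2\ge\Phi(m)/4$.

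*Bundle upper bound.* If $m^2\ge k$, then $I\le k\mathbb Eg^2=\Phi(m^2)$. Otherwise take $\tau^2=q(m^2/k)$. Both $m^2\tau^2$ and $k\mathbb E[g^2;|g|>\tau]$ are at most $\Phi(m^2)$, so (8) gives $\sqrt I\le43\sqrt{\Phi(m^2)}$.

*Bundle lower bound.* For $m\le2$, use the itemized bound and $\Phi(m^2)\le2\Phi(m)$. For $m\ge3$, let $\Omega$ be a set of probability $\min\{1,m^2/k\}$ on which $g^2$ is largest. Changing the sign of $g$ if necessary, the weight $w=g_+\mathbf 1_\Omega$ satisfies $v:=k\mathbb Ew^2\ge\Phi(m^2)/2$. Then

$$\operatorname{Cov}(\Sigma,G)=v,\qquad\operatorname{Var}\Sigma\le v,\qquad(\mathbb E\Sigma)^2\le k^2\Pr(\Omega)\,\mathbb Ew^2\le m^2v .$$

Take $f(W)=W^{-1/m}/\Gamma(1-1/m)$. Then $f(\mathcal E/\Sigma^m)=\Sigma\zeta$, where $\zeta$ is independent of $S$, has mean one, and satisfies

$$\operatorname{Var}\zeta=\frac{\Gamma(1-2/m)}{\Gamma(1-1/m)^2}-1=O(m^{-2}).$$

The last estimate holds because $\ln\Gamma$ has bounded second derivative on $[1/3,1]$. Hence $\operatorname{Cov}(\Sigma\zeta,G)=v$, and

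$$\operatorname{Var}(\Sigma\zeta)=\operatorname{Var}\Sigma+\mathbb E\Sigma^2\operatorname{Var}\zeta=O(v).$$

By Lemma 3 and (10), $I_{\rm bun}(m)$ is at least a universal multiple of $v$. ■

For example, standard Laplace noise has score $\pm1$. The two optima then have orders $m$ and $\min\{m^2,k\}$. For Gaussian noise the leading constants also match.

***Theorem 4:*** In the Gaussian model, fix $d$ and let $\Lambda=\ln(k/m^2)\to\infty$, where $m$ may vary with $k$. Uniformly over all rules,

$$I\le2\Lambda\big(m\,\mathbb E|C|+o(m^2)\big).\tag{11}$$

Conversely, for each coordinate $j$ there are a race price, whose weight depends only on $Z^{(j)}$, and a bounded function $f$ such that

$$\frac{\operatorname{Cov}(f(W(C)),G^{(j)})^2}{\operatorname{Var}f(W(C))}\ge(2-o(1))\,m^2\Lambda.\tag{12}$$

In particular, $I_{\rm bun}(m)\sim2m^2\ln(k/m^2)$.

*Proof:* For (11), choose $\tau$ with $k\Pr(R>\tau)=m^2/\Lambda$. By (4), $\tau^2\sim2\Lambda$ and $k\mathbb E[R^2;R>\tau]=O(m^2)$. Apply (8) with $\kappa=1$, using $|C|^2\le m|C|$ and $m^3/k=o(m^2)$.

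For (12), put $\lambda=m^2\Lambda$ and now choose $\tau$ with $k\Pr(Z^{(j)}>\tau)=\lambda$. Again $\tau^2\sim2\Lambda$. Take $w=\mathbf 1\{Z^{(j)}>\tau\}$, so that $\Sigma\sim\mathrm{Bin}(k,\lambda/k)$. Fix $a>0$ and let

$$f(W)=e^{-a\lambda^mW},\qquad\psi=f(\mathcal E/\Sigma^m),\qquad r(y)=(y/\lambda)^m,\qquad\varphi=\frac r{r+a}.$$

Then $\mathbb E[\psi\mid S]=\varphi(\Sigma)$ and $\mathbb E[\psi^2\mid S]=r(\Sigma)/(r(\Sigma)+2a)$. Since $\Sigma=\lambda+O_{\Pr}(\sqrt\lambda)$ and $m/\sqrt\lambda\to0$, we have $r(\Sigma)\to1$ in probability. Therefore

$$\operatorname{Var}\psi\to\frac1{1+2a}-\frac1{(1+a)^2}=\frac{a^2}{(1+2a)(1+a)^2}.$$

Let $N\sim\mathrm{Bin}(k-1,\lambda/k)$. Conditioning on all readings but one gives

$$\operatorname{Cov}(\psi,G^{(j)})=k\,\mathbb E[Z^{(j)};Z^{(j)}>\tau]\;\mathbb E[\varphi(N+1)-\varphi(N)]\ge\lambda\tau\,\mathbb E[\varphi(N+1)-\varphi(N)].$$

Now $\varphi'(y)=(m/y)\,ar(y)/(r(y)+a)^2$. By the mean value theorem and the same concentration, the nonnegative variable $(\lambda/m)(\varphi(N+1)-\varphi(N))$ tends to $a/(1+a)^2$ in probability. Fatou's lemma yields

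$$\frac{\operatorname{Cov}(\psi,G^{(j)})^2}{\operatorname{Var}\psi}\ge(1-o(1))\,m^2\tau^2\,\frac{1+2a}{(1+a)^2}.$$

Let $a\to0$ sufficiently slowly, and for each $(k,m)$ take $L$ large enough in Lemma 3. This proves (12). The last assertion follows from (10)–(12). ■

## VI. Online Pricing With Budget Constraints

### A. Risk Minimization With a Fixed Budget

Consider the Gaussian model with unknown $\mu\in\mathcal H=[-K,K]^d$. Workers $1,\dots,T$ arrive once each, with independent readings and fixed private costs $c_t\in[0,M]$. A mechanism knows $k$, chooses each price from its seed and earlier sales, and outputs a hypothesis $\bar h$. Its expected payment must be at most $B$ for every $\mu$ and every cost sequence.

Let $\mathcal R_{\rm bun}$ be the infimum over mechanisms of $\sup_{\mu,c_1,\dots,c_T}\mathbb E\|\bar h-\mu\|^2$. This is the minimax excess risk for squared loss. Define $\mathcal R_{\rm item}$ in the same way for itemized prices.

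***Theorem 5:*** Fix $d$, $K>0$, $M>0$ and $\rho\in(0,1]$, and let $B=\rho mMT$.

(a) For all $1\le m\le k$,

$$\mathcal R_{\rm item}\ge\frac{d^2}{TJ(\rho)+10d/K^2}\quad\text{for every }T,\qquad\lim_{T\to\infty}T\mathcal R_{\rm item}=\frac{d^2}{J(\rho)}.$$

(b) The lower and upper limits of $T\mathcal R_{\rm bun}$ as $T\to\infty$ are both

$$(1+o(1))\,\frac{d^2}{2\rho m^2\ln(k/m^2)},$$

where $o(1)$ refers to $k/m^2\to\infty$.

The upper bounds are attained by the following mechanism.

> **Algorithm 1: Selection-Aware Pricing, with parameter $\varepsilon>0$.**
>
> 1. Offer the first $\lceil T^{2/3}\rceil$ workers $M$ per reading. Let $h$ be the mean of the purchased fingerprints, projected onto $\mathcal H$.
> 2. Run $n$ blocks of one of the following types. Each block returns a vector $\psi\in\mathbb R^d$.
>    - *Itemized block,* with $n=\lfloor T/(1+2\varepsilon)\rfloor$. Offer one worker $M(1+\varepsilon s/(1+s))\mathbf 1\{s>r_\rho\}$ for a reading with $s=\|P-h\|$. Return $\psi=\frac d{J(\rho)}\sum(P-h)$, summed over the readings bought at a positive price.
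>    - *Bundle block,* with $n=\lfloor\rho T/(d(1+2\varepsilon))\rfloor$. Offer the $j$th of $d$ workers a freshly drawn race price from Theorem 4 for coordinate $j$, with $P-h$ in place of $Z$. Return $\psi_j=(f(W)-\mathbb E_0f(W))/\operatorname{Cov}_0(f(W),G^{(j)})$. The subscript $0$ means that the constant is computed at $\mu=h$.
> 3. Offer zero to any remaining workers. Output $\bar h=h+\bar\psi$, where $\bar\psi$ is the average over the blocks.

*Proof:* *Lower bounds.* Set every cost to $M$. Each sale $C_t$ then costs at least $M|C_t|$, so

$$\sum_t\mathbb E|C_t|\le\rho mT.\tag{13}$$

Draw $\mu$ from the density $\nu\propto\prod_j(K^2-\mu_j^2)^2$ on $\mathcal H$, for which $\mathbb E\|\nabla\ln\nu\|^2=10d/K^2$. We may assume $\bar h\in\mathcal H$. Let $G_t$ be the sum of the noise vectors of worker $t$. The output is a function of the readings and the seed, and $\nu$ vanishes on the boundary of $\mathcal H$. Integration by parts in $\mu$ therefore gives

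$$\mathbb E\Big[(\bar h-\mu)^\top\Big(\nabla\ln\nu(\mu)+\sum_tG_t\Big)\Big]=d.\tag{14}$$

Let $\mathcal F_t$ be generated by $\mu$, the seed and $C_1,\dots,C_t$, and put $\Xi_t=\mathbb E[G_t\mid\mathcal F_t]$. Given $\mathcal F_t$, later sales are independent of worker $t$'s readings. So we may replace $G_t$ by $\Xi_t$ in (14). The $\Xi_t$ are martingale differences, and $I_t=\mathbb E[\|\Xi_t\|^2\mid\mathcal F_{t-1}]$ is the information of the rule used in round $t$. By Cauchy–Schwarz,

$$\mathbb E\|\bar h-\mu\|^2\ge\frac{d^2}{\sum_t\mathbb EI_t+10d/K^2}.\tag{15}$$

For itemized prices, Theorem 1(a) and (13) give $\sum_t\mathbb EI_t\le TJ(\rho)$. For general prices, (11) and (13) give $\sum_t\mathbb EI_t\le2Tm^2\Lambda(\rho+o(1))$.

*Upper bounds.* Fix $k$, $m$ and $\varepsilon$, and let $T\to\infty$. All estimates below are uniform in $\mu$ and the costs.

In step 1, workers select by tag, so the purchased fingerprints are independent Gaussians with mean $\mu$. Thus $\delta=\mu-h$ is bounded and $\mathbb E\|\delta\|^4=O(T^{-4/3})$. In step 2, the readings bought at a positive price do not depend on the costs. Given $h$, the blocks are therefore i.i.d.

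Let $G$ now denote the sum of $P-h$ over all $k'$ readings in a block, where $k'$ is $k$ or $dk$. At $\delta=0$,

$$\mathbb E_0\psi=0,\qquad\mathbb E_0[\psi G^\top]=\mathrm{Id}_d .$$

For an itemized block, this holds because the directions of the $Z_i$ are independent and uniform given their norms. The same fact gives $v:=\mathbb E_0\|\psi\|^2=d^2/J(\rho)$. For a bundle block, it follows from the normalization and the independence of coordinates and workers. In that case (12) gives $v\le d/((2-o(1))m^2\Lambda)$, with $o(1)$ as in part (b).

The likelihood ratio of a block is $\exp(\delta^\top G-k'\|\delta\|^2/2)$, and $\psi$ has moments of all orders. Expectations of $\psi$, of $\|\psi\|^2$ and of the payment are therefore smooth in $\delta$. In particular,

$$\mathbb E_\delta\psi=\delta+O(\|\delta\|^2),\qquad\mathbb E_\delta\|\psi\|^2=v+O(\|\delta\|).$$

Adding the conditional variance and squared bias gives

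$$\mathbb E\|\bar h-\mu\|^2\le v/n+O(T^{-4/3}).$$

The expected total payment is at most $\frac{1+\varepsilon}{1+2\varepsilon}\rho mMT+O(T^{2/3})$. For large $T$ this is below $B$, and at most $T$ workers are used. Substituting $v$ and $n$, and then letting $\varepsilon\to0$, proves both upper bounds. ■

### B. Budget Minimization for a Target Risk

Keep $\rho$ fixed, so that the number of workers grows in proportion to the budget. Let $B_{\rm item}(\alpha)$ and $B_{\rm bun}(\alpha)$ be the least budgets of the form $\rho mMT$ for which the minimax risk is at most $\alpha$.

***Corollary 1:*** In the setting of Theorem 5, as first $\alpha\to0$ and then $k/m^2\to\infty$,

$$B_{\rm item}(\alpha)=(1+o(1))\frac{Md^2}{2\alpha\ln(k/m)},\qquad B_{\rm bun}(\alpha)=(1+o(1))\frac{Md^2}{2\alpha\,m\ln(k/m^2)}.$$

For fixed $m$, the ratio of the two budgets tends to $m$.

*Proof:* By (15) and $I_t\le kd$, the required $T$ tends to infinity as $\alpha\to0$. Solve the asymptotic formulas of Theorem 5 for $T$, multiply by $\rho mM$, and apply Theorem 1(c). ■

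## VII. Conclusion

We have determined how far quality-aware posted pricing can be improved when workers choose among genuine readings. For Gaussian fingerprints and squared loss, gradient ranking is exactly optimal among itemized prices. For every scalar score, bundle prices square the effective number of uploads, up to universal constants and the ceiling $k$, and no posted price goes further. Our attaining mechanisms assume that $k$ and the noise law are known. The race price also uses a table and a search that are exponential in $m$, so we make no claim of computational efficiency when $m$ grows.
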